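# Iterated Local Fitting: Monotone Index Regression in Polynomial Time under Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A pilot estimate of a regression function can itself serve as a basis function. We study what is gained by repeating this step. Suppose that $E(Y^2|X)\le 1$ and that the regression function is an unknown monotone transformation of an unknown linear combination of $D$ given basis functions. We construct a randomized estimator which refits the data within the level sets of its own earlier fits. It can be evaluated in polynomial time, and its mean absolute error is at most a constant times $D^{5/2}(\log n)^{8/3}n^{-1/3}$. Nothing else is assumed about the design or the link, and the exponent $1/3$ is optimal even when the linear combination is known. The result extends to implicitly defined indices with a bounded condition number and, as an oracle inequality, to misspecified models. For links whose slope is bounded above and away from zero, we also prove an oracle inequality in squared error for iterated fitting against the powers of the pilot.

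## 1 Introduction

Local polynomial fitting (Fan & Gijbels, 1996) uses the powers of the covariate as a basis. Einbeck (2001, 2004) replaced them by the powers $1,\Phi,\ldots,\Phi^p$ of another function. He found that the asymptotic variance of the fit does not depend on $\Phi$, and that for $p=1$ the leading bias vanishes when $\Phi$ is the regression function itself. He therefore proposed a pilot estimate as basis function, and supported this by simulations. A direct search for the best basis led to an error surface with many local minima.

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$, $n\ge2$, be independent copies of $(X,Y)$, where $X$ takes values in an arbitrary measurable space $\mathcal X$. Throughout we assume that the response has been scaled so that

$$E(Y^2|X=x)\le 1\quad\text{for all }x.\tag{1}$$

Then $m(x)=E(Y|X=x)$ lies in $[-1,1]$. The errors may be heteroscedastic and need no further moments. We write $\|\cdot\|_q$ for the $L^q$ norm under the law of $X$, and $|\cdot|$ for Euclidean length or cardinality. All functions are measurable.

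Let $\mathcal V$ be the span of given basis functions $\Phi_1\equiv1,\Phi_2,\ldots,\Phi_D$, and consider the model

$$m(x)=g(\Phi(x)),\qquad \Phi\in\mathcal V,\quad g\text{ nondecreasing}.\tag{2}$$

If the index $\Phi$ were known, this would be univariate isotonic regression, with rate $n^{-1/3}$. Can a data-adaptive basis reach this rate without knowledge of $\Phi$ and without a global search?

Least squares over $(g,\Phi)$ reaches it under conditions on the design (Balabdaoui, Durot & Jankowski, 2019), but is a nonconvex problem. The polynomial-time methods known to us restrict either the link or the design:

- Kalai (2004), Kalai & Sastry (2009), Kakade, Kalai, Kanade & Shamir (2011) and Hu, Tian & Yang (2025) assume a Lipschitz link together with bounded covariates and coefficients. The bound of Kakade et al. corresponds to an absolute error of order $n^{-1/6}$.
- Wang, Zarifis, Diakonikolas & Diakonikolas (2025) allow general monotone links, with Gaussian covariates.
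- Blum, Frieze, Kannan & Vempala (1998) allow general designs for a link with a single jump, that is, a halfspace with random label noise. Diakonikolas, Kane & Tzamos (2021) made the sample size independent of the numerical precision of the covariates.

Our main result, Theorem 3, gives the rate $n^{-1/3}$ in absolute error for all monotone links and all designs, up to logarithms and a power of $D$, in polynomial time. We know of no earlier method which learns (2) in this generality with polynomial time and sample size, at any rate.

Section 2 analyzes the plain iteration of Einbeck's proposal, which suffices for well-conditioned links. Section 3 constructs a basis from the design which detects every monotone function of every index. Section 4 combines this basis with an iteration and states the main result. Examples follow in Section 5 and open questions in Section 6. The theorems are proved in the appendix.

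## 2 The iterated power basis

We use the modification of least squares due to Forster & Warmuth (2002). Given a finite set of basis functions, $n'$ observations and a point $x$, let $\mathbf H$ be the hat matrix for the points $x,X_1,\ldots,X_{n'}$, with rows numbered $0,\ldots,n'$. The fit at $x$ is

$$(1-H_{00})\sum_{i=1}^{n'}H_{0i}Y_i,\quad\text{truncated to }[-1,1].\tag{3}$$

**Definition 1.** *Let $\mathcal T$ be a linear space of functions $T(x,t)$ on $\mathcal X\times[-1,1]$, of dimension $q\ge1$. Put $N=\lceil\sqrt n\rceil$ and take disjoint batches of observations of sizes*

$$n_k=\left\lfloor\frac{n}{(N-k+1)(N-k+2)}\right\rfloor,\qquad k=1,\ldots,N.$$

*Starting from $\hat m_0=0$, let $\hat m_k$ be the fit (3) of batch $k$ against the functions $T(\cdot,\hat m_{k-1}(\cdot))$, $T\in\mathcal T$. We call $\hat m_N$ the iterated fit.*

A single fit needs a good approximation to $m$. The iterated fit only needs a map which moves every value towards $m$.

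**Theorem 1.** *Assume (1). Suppose that some $T\in\mathcal T$, some $\rho\in[0,1)$ and some function $a$ satisfy*

$$|T(x,t)-m(x)|\le\rho\,|t-m(x)|+a(x)\quad\text{for all }x,t.\tag{4}$$

*Then, under every design,*

$$E\|\hat m_N-m\|_2^2\le\frac{\|a\|_2^2}{(1-\rho)^2}+\frac{5q}{(1-\rho)^3\,n}.$$

The estimator uses neither $T$ nor $\rho$. Now let $\mathcal T$ be spanned by $\mathcal V$ and $t,\ldots,t^p$, with $p\ge1$. Each stage then fits the given basis together with the powers of the previous estimate.

**Corollary 1.** *Assume (1), and let $\varphi(m(x))=\Phi(x)$, where all difference quotients of $\varphi:[-1,1]\to\mathbb R$ lie in $[1,\kappa]$. For every $u\in\mathcal V$ and every polynomial $P$ of degree at most $p$,*

$$E\|\hat m_N-m\|_2^2\le2\sup_{[-1,1]}|\varphi-P|^2+2\|\Phi-u\|_2^2+\frac{5\kappa^3(D+p)}{n}.$$

Indeed, $T(x,t)=t-\{P(t)-u(x)\}/\kappa$ satisfies (4) with $\rho=1-1/\kappa$ and $a=(\sup|\varphi-P|+|\Phi-u|)/\kappa$. The use of the inverse link goes back to Kalai & Sastry (2009).

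### Remark: Smooth composite functions

Suppose in addition that $\varphi$ has Hölder smoothness $s$ and that $\Phi$ has Hölder smoothness $\beta$ on $[0,1]^d$. Take $p\asymp n^{1/(2s+1)}$, and let $\mathcal V$ consist of piecewise polynomials of degree $\lceil\beta\rceil-1$ on cubes of side $\asymp n^{-1/(2\beta+d)}$. By the theorems of Jackson and Taylor, Corollary 1 gives the rate

$$n^{-2s/(2s+1)}+n^{-2\beta/(2\beta+d)}.$$

For an additive $\Phi$ and an additive $\mathcal V$, the $d$ in the exponent becomes $1$. Horowitz & Mammen (2007) and Schmidt-Hieber (2020) obtain such rates for more general links by nonconvex minimization. Here only linear fits are needed.

## 3 A design-adaptive basis

Corollary 1 gives nothing for a link with jumps or flat parts. Near a jump, the errors may sit at points where a linear function is tiny compared with its size elsewhere. To detect them we change the basis. The construction works for a wider class of indices than (2).

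**Definition 2.** *Let $\kappa\ge1$. A function $\Phi:\mathcal X\to\mathbb R$ is a $\kappa$-index if for every $s\in\Phi(\mathcal X)$ there is a $u_s\in\mathcal V$ with*

$$u_s(x)=\omega_s(x)\{\Phi(x)-s\},\qquad 1\le\omega_s(x)\le\kappa\quad\text{for all }x.\tag{5}$$

*We write $\mathcal M_\kappa$ for the class of all $g\circ\Phi$ with $\Phi$ a $\kappa$-index and $g:\mathbb R\to[-1,1]$ nondecreasing.*

Every $\Phi\in\mathcal V$ is a $1$-index. No regularity of $u_s$ in $s$ is required.

We use the following known result. The transformation in it is that of Tyler (1987) and Forster (2002).

**Lemma 1 (Diakonikolas, Kane & Tzamos, 2021; Diakonikolas, Tzamos & Kane, 2023).** *Let $\mathbf x_1,\ldots,\mathbf x_r\in\mathbb R^D$ be nonzero, with repetitions allowed. There are a subspace $F$ of some dimension $k\ge1$, containing at least $kr/D$ of these vectors, and a linear isomorphism $\Lambda:F\to\mathbb R^k$ with the following property. If $z_i=\Lambda\mathbf x_i/|\Lambda\mathbf x_i|$ for $\mathbf x_i\in F$, then all eigenvalues of the average of the matrices $z_iz_i^T$ are at least $1/(2k)$. Such $F$ and $\Lambda$ can be computed in polynomial time.*

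The first paper treats rational input, in time polynomial in its length. The second gives a randomized algorithm whose number of arithmetic operations is polynomial in $r$ and $D$ alone. Its output can be checked, so it may be repeated until it succeeds.

Put

$$\ell=\lceil\log(n+1)\rceil,\qquad L=32D\ell,\qquad A=160\,\kappa D^{3/2}\ell.\tag{6}$$

Let $(x_i)_{i\in R}$ be at most $n+1$ points, and let $\mathbf x_i=(\Phi_1(x_i),\ldots,\Phi_D(x_i))^T$. Start with $R_1=R$. As long as $|R_j|\ge16D$, do the following.

1. Apply Lemma 1 to $(\mathbf x_i)_{i\in R_j}$, and let $R_j'=\{i\in R_j:\mathbf x_i\in F\}$. For $i\in R'_j$ write $\Lambda\mathbf x_i=\nu_{ji}z_{ji}$, with $\nu_{ji}>0$ and $|z_{ji}|=1$. For all other $i$ put $z_{ji}=0$.
2. Let $S_j$ consist of the $\lfloor|R_j|/(16D)\rfloor$ elements of $R_j'$ with the *smallest lengths* $\nu_{ji}$, breaking ties by position.
3. Put $R_{j+1}=R_j\setminus S_j$.

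If $J$ such steps were made, the values of the new basis functions at $x_i$ form the vector

$$W_i=L^{-1/2}\Big(\big(z_{ji},\,1\{i\in S_j\}\big)_{j\le J},\ \big(1\{i=i'\}\big)_{i'\in R_{J+1}}\Big).\tag{7}$$

This basis depends on the covariates only.

**Theorem 2.** *We have $|W_i|\le1$ for all $i\in R$. For every $m_0\in\mathcal M_\kappa$ and every $t\in\mathbb R$,*

$$\sum_{i\in R}|m_0(x_i)-t|\le A\,\Big|\sum_{i\in R}\{m_0(x_i)-t\}W_i\Big|.\tag{8}$$

Thus $O(D^2\log n)$ linear statistics determine the absolute error of a constant fit up to the factor $A$. This holds for any set of points, however few of them carry the error.

## 4 Estimation with an arbitrary monotone link

We apply (8) within the level sets of the current fit. An error that is large but rare gives only a weak signal, so the affected points must be able to travel far in few steps. We therefore let the fitted values move on a geometric grid centred at an earlier fit.

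Fix $\kappa\ge1$ and put

$$\delta=\Big(\frac{A^5\ell^3}{n}\Big)^{1/3},\qquad\lambda=\frac1{8A},\qquad K=\lceil136A^2\ell\rceil,\qquad b=\Big\lfloor\frac n{2K\ell}\Big\rfloor.\tag{9}$$

If $\delta>1$, set $\hat m=0$. Otherwise, for $c\in[-1,1]$, let the grid $G(c)$ consist of the numbers

$$c\pm\delta\{(1+\lambda)^k-1\},\qquad k=0,1,2,\ldots,$$

truncated to $[-1,1]$.

To compute $\hat m(x)$, insert $x$ at a uniformly random position $I$ in the list of covariates, and renumber the list from $1$ to $n+1$. Every point carries an *anchor* $c_i$ and a *current fit* $t_i\in G(c_i)$. Initially all anchors are zero and all points are active.

There are $\ell$ rounds. A round sets $t_i=c_i$ and then repeats the following step $K$ times.

1. Divide the set $U$ of active points into *cells* with a common value of $(c_i,t_i)$. In each cell $R$ compute the vectors (7).
2. Draw a uniformly random subset $B\subset U\setminus\{I\}$ of size $b$. In each cell compute
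$$\hat\beta_R=\frac1b\sum_{i\in B\cap R}(Y_i-t_i)W_i.$$
The points of $B$ become inactive.
3. For $i\in R\setminus B$ put $v_i=\hat\beta_R^TW_i/|\hat\beta_R|\in[-1,1]$, with $v_i=0$ if $\hat\beta_R=0$. Move $t_i$ to the next higher point of $G(c_i)$ with probability $(1+v_i)/2$, and otherwise to the next lower one. A move beyond $\pm1$ is omitted.

At the end of a round, average the $K$ values which $t_i$ had at the beginnings of the steps. Round this average towards zero to a multiple of $\delta$, and take the result as the new anchor. After the last round put $\hat m(x)=c_I$.

**Theorem 3.** *Assume (1). For every design and every regression function $m$,*

$$E\|\hat m-m\|_1\le4A\inf_{m_0\in\mathcal M_\kappa}\|m-m_0\|_1+1200\,\delta,\tag{10}$$

*where the expectation includes the randomization. In particular, there is an absolute constant $C$ such that for all $m\in\mathcal M_\kappa$,*

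$$E\|\hat m-m\|_1\le C\,\kappa^{5/3}D^{5/2}(\log n)^{8/3}\,n^{-1/3}.\tag{11}$$

*One evaluation of $\hat m$ needs a number of elementary operations and calls to the algorithm of Lemma 1 that is polynomial in $n$ and $D$.*

The elementary operations are arithmetic, roots, comparisons, random draws and evaluations of the basis functions. Lemma 1 is applied only to sublists of the original vectors $\mathbf x_i$.

### Remark: Optimality of the exponent

The exponent $1/3$ cannot be improved, even for a known index and with unlimited computation. This is classical. Let $X$ be uniform on $[0,1)$, let $\Phi(x)=x$ and let $Y\in\{-1,1\}$. On $[j/J,(j+1)/J)$ put $m=(j+\epsilon_j)/(2J)$, with $\epsilon_j\in\{0,1\}$. All these functions are nondecreasing. Changing one $\epsilon_j$ changes $m$ by $1/(2J^2)$ in $L^1$, at a Kullback–Leibler divergence of $O(n/J^3)$ for the sample. Assouad's lemma (Tsybakov, 2009) with $J\asymp n^{1/3}$ gives a lower bound of order $n^{-1/3}$.

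### Remark: Related iterations

Splitting and merging the level sets of a fit underlies the regression graphs of Kalai (2004) and the boosting method of Globus-Harris, Harrison, Kearns, Roth & Sorrell (2023). The latter assume a weak learning condition on all subsets, and Theorem 2 proves a condition of this kind. Random walks driven by weak predictors were used by Long & Servedio (2005). The potential in our proof is a discrete form of the matching loss of Auer, Herbster & Warmuth (1996). The anchored geometric grid is what lets us reduce the absolute error by a constant factor in $O(A^2\ell)$ steps, and this leads to the optimal exponent.

## 5 Examples

**Single-index models.** Let $\mathcal V$ be the affine functions on $\mathbb R^d$. Under (1), the bound (11) holds with $\kappa=1$ and $D=d+1$ for every $m(x)=g(\theta^Tx)$ with monotone $g$. The covariates may be discrete, collinear or without moments, and $\theta$ is unrestricted. Other bases, such as Gaussian kernels, are covered in the same way, and their conditioning does not enter the bound.

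**Conditional distributions.** Suppose that $P(Y>y|X=x)$ is a nondecreasing function of a $\kappa$-index. Applying the estimator to $1\{Y>y\}$ gives (11) for this conditional probability, with no moment condition on $Y$. This covers every model $Y=f(\Phi(X),\varepsilon)$ with such an index, $f$ nondecreasing in its first argument and $\varepsilon$ independent of $X$.

**Ratios.** If $u,u'\in\mathcal V$ and $1\le u'\le\kappa$, then $u/u'$ is a $\kappa$-index. Take $u_s=u-su'$.

**Position along a curve.** Let $\gamma$ be an unknown unit-speed curve in $\mathbb R^d$ whose tangent is Lipschitz with constant $k_0$. Suppose that every $x\in\mathcal X$ has the form

$$x=\gamma(\Phi(x))+w(x),\qquad w(x)\perp\gamma'(\Phi(x)),\quad|w(x)|\le r_0,$$

and that $\gamma'(s)^T\gamma'(s')\ge c_0>k_0r_0$ for all $s,s'$. Then

$$\gamma'(s)^T\{x-\gamma(s)\}=\int_s^{\Phi(x)}\gamma'(s)^T\gamma'(s')\,ds'+\{\gamma'(s)-\gamma'(\Phi(x))\}^Tw(x).$$

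The left side is affine in $x$. The right side is $\Phi(x)-s$ times a factor in $[c_0-k_0r_0,\,1+k_0r_0]$. Hence $\Phi$ is a $\kappa$-index for the affine functions, with $\kappa=(1+k_0r_0)/(c_0-k_0r_0)$.

Such models were studied by Kereta, Klock & Naumova (2021) and Wu & Maggioni (2024). The latter reach the univariate rate under conditions on the design and the link, down to a floor determined by the noise. The bound (11) has no such floor and allows any design on $\mathcal X$ and any monotone link. However, their setting admits winding curves, which our condition excludes.

## 6 Outlook

The constants in Theorem 3 are large, and we do not claim that the powers of $D$, $\kappa$ and $\log n$ are optimal or that the procedure is practical as it stands. It estimates $m$ and does not return an index.

For arbitrary links, the optimality concerns absolute error. In squared error, (11) implies the order $n^{-1/3}$, while global least squares achieves $n^{-2/3}$. Part of this gap may be unavoidable. Diakonikolas, Diakonikolas, Kane, Wang & Zarifis (2023) show that efficient statistical query algorithms need the equivalent of order $\epsilon^{-2}$ observations to learn noisy halfspaces to accuracy $\epsilon$. We do not know whether squared error $n^{-1/2}$ is attainable in polynomial time for all links and designs.

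# Appendix

## A Proof of Theorem 1

### I. A single fit

For a fixed space of dimension at most $q$ and every $f$ in it, the fit $\tilde m$ in (3) satisfies

$$E\|\tilde m-m\|_2^2\le\|f-m\|_2^2+\frac{2q}{n'+1}.\tag{12}$$

This is due to Forster & Warmuth (2002); see Mourtada, Vaškevičius & Zhivotovskiy (2021) for condition (1). We include the short proof.

Add an independent pair $(X_0,Y_0)$, and put $h_j=H_{jj}\in[0,1]$ and $Z_j=\sum_{i\ne j}H_{ji}Y_i$. Then

$$\{Y_j-(1-h_j)Z_j\}^2-\{(1-h_j)Y_j-Z_j\}^2=(2h_j-h_j^2)(Y_j^2-Z_j^2)\le2h_jY_j^2.$$

The second expression in braces is the least squares residual for all $n'+1$ observations. Therefore

$$\sum_j\{Y_j-(1-h_j)Z_j\}^2\le\sum_j\{Y_j-f(X_j)\}^2+2\sum_jh_jY_j^2.$$

By (1) and $\sum_jh_j\le q$, the last term has expectation at most $2q$. The terms on the left have equal expectations. Divide by $n'+1$ and subtract $E\{Y-m(X)\}^2$. This proves (12) before truncation, and truncation cannot increase the error.

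### II. The iteration

By (4) and convexity,

$$\{T(x,t)-m(x)\}^2\le\rho\{t-m(x)\}^2+\frac{a(x)^2}{1-\rho}.$$

Put $e_k=E\|\hat m_k-m\|_2^2$. Apply (12) conditionally on the earlier batches, with $f=T(\cdot,\hat m_{k-1}(\cdot))$. This gives

$$e_k\le\rho\,e_{k-1}+\frac{\|a\|_2^2}{1-\rho}+\frac{2q}{n_k+1}.$$

Since $e_0\le1$,

$$e_N\le\rho^N+\frac{\|a\|_2^2}{(1-\rho)^2}+\frac{2q}n\sum_{j\ge1}j(j+1)\rho^{j-1}.$$

The series equals $2/(1-\rho)^3$. Moreover $\rho^N\le e^{-(1-\rho)N}\le\{(1-\rho)^2n\}^{-1}$, because $y^2e^{-y}\le1$ for $y\ge0$. The theorem follows. ∎

## B Proof of Theorem 2

### I. The number of blocks

Each step removes at least $|R_j|/(32D)$ points. If $J\ge1$, then

$$16\le|R_J|\le(n+1)e^{-(J-1)/(32D)}.$$

This implies $J+16D\le L$, which also holds for $J=0$. Hence (7) has at most $L$ blocks, one for each step and one for each element of $R_{J+1}$.

Each $i$ belongs to exactly one of $S_1,\ldots,S_J,R_{J+1}$. Thus $|W_i|^2\le(J+1)/L\le1$.

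### II. One block

Let $m_0=g\circ\Phi$ and $r_i=m_0(x_i)-t$. Let $s$ be the smallest value $\Phi(x_i)$, $i\in R$, with $r_i\ge0$. If there is none, let $s$ be the largest value $\Phi(x_i)$. By monotonicity and (5), the numbers $u_i=u_s(x_i)$ satisfy

$$r_iu_i\ge0\quad\text{for all }i\in R.\tag{13}$$

Fix $j\le J$ and put

$$\xi_j=\sum_{i\in R_j'}r_iz_{ji},\qquad\eta_j=\sum_{i\in S_j}r_i.$$

We claim that

$$\sum_{i\in S_j}|r_i|\le4\kappa\sqrt D\,|\xi_j|+|\eta_j|.\tag{14}$$

Since $u_i$ is linear in $\mathbf x_i$, there is a $\vartheta\in\mathbb R^k$ with $u_i=\nu_{ji}\vartheta^Tz_{ji}$ on $R_j'$. If $\vartheta=0$, then $\Phi(x_i)=s$ on $R_j'$. In that case $r_i$ is constant on $S_j$, and (14) holds.

Otherwise put $\psi_i=\vartheta^Tz_{ji}/|\vartheta|$ and $\tau=1/(2\sqrt D)$. We have $|\psi_i|\le1$, and by Lemma 1 the average of $\psi_i^2$ over $R_j'$ is at least $1/(2k)$. As $\tau^2\le1/(4k)$, the number of $i\in R_j'$ with $|\psi_i|\ge\tau$ is at least

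$$\frac{|R_j'|}{4k}\ge\frac{|R_j|}{4D}\ge4|S_j|.$$

At least half of these $\psi_i$ have the same sign. Reversing the signs of $\Phi$, $s$, $u$ and $r$ preserves (5), (13) and the monotone dependence of $r$ on $\Phi$, and does not change (14). We may therefore assume that this sign is positive. Then there is a set $S'\subset R_j'\setminus S_j$ with $|S'|=|S_j|$ on which $\psi_i\ge\tau$.

Pair each $i\in S_j$ with a different $i'\in S'$. By the choice of $S_j$, we have $\nu_{ji}\le\nu_{ji'}$. There are two cases.

- If $\psi_i<\tau/\kappa$, then (5) gives
$$\Phi(x_i)-s\le\max(u_i,0)\le\frac{|\vartheta|\,\nu_{ji}\,\tau}{\kappa}\le\frac{u_{i'}}\kappa\le\Phi(x_{i'})-s.$$
Hence $r_i\le r_{i'}$. Since $r_{i'}\ge0$ by (13), the positive part satisfies $r_i^+\le r_{i'}$.
- If $\psi_i\ge\tau/\kappa$, then $r_i^+=r_i$ by (13).

No index appears twice on the right sides. Using $r_i\psi_i\ge0$, we obtain

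$$\sum_{i\in S_j}r_i^+\le\sum_{i\in R_j':\,\psi_i\ge\tau/\kappa}r_i\le\frac\kappa\tau\sum_{i\in R_j'}r_i\psi_i\le2\kappa\sqrt D\,|\xi_j|.$$

Now (14) follows from $|r_i|=2r_i^+-r_i$.

### III. Summation

The right side of (14) is at most $5\kappa\sqrt D\,(|\xi_j|^2+\eta_j^2)^{1/2}$. Sum over $j$ and add the terms $|r_i|$, $i\in R_{J+1}$. The Cauchy–Schwarz inequality over at most $L$ blocks gives

$$\sum_{i\in R}|r_i|\le5\kappa\sqrt{DL}\,\Big\{\sum_{j\le J}(|\xi_j|^2+\eta_j^2)+\sum_{i\in R_{J+1}}r_i^2\Big\}^{1/2}=5\kappa\sqrt D\,L\,\Big|\sum_{i\in R}r_iW_i\Big|.$$

Since $5\kappa\sqrt D\,L=A$, this is (8). ∎

## C Proof of Theorem 3

If $\delta>1$, the bound follows from $|m|\le1$. Assume $\delta\le1$, fix $m_0\in\mathcal M_\kappa$, and put $\Delta=\|m-m_0\|_1$.

### I. Grids, cells and batches

We have $1+2/\delta\le n+1$ and $\log(1+\lambda)\ge1/(8A+1)$. So every grid has at most

$$2\lceil(8A+1)\ell\rceil+1\le M:=17A\ell$$

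points. For $t\in G(c)$, let $t^+$ and $t^-$ be the results of an upward and a downward move. Two consecutive grid points differ by at most $\lambda(|t'-c|+\delta)$, where $t'$ is the one nearer to $c$. Hence

$$t-t^-\le\lambda(|t-c|+\delta).\tag{15}$$

There are at most $3/\delta$ possible anchors, and therefore at most $Q=51A\ell/\delta$ cells.

From $\delta\le1$ we get $n\ge A^5\ell^3$. Together with $A\ge160$ and $K\le137A^2\ell$, this gives $b\ge n/(275A^2\ell^2)\ge1$. Consequently

$$6A\sqrt{Q/b}\le6\Big(51\cdot275\,\frac{A^5\ell^3}{\delta n}\Big)^{1/2}\le720\,\delta.\tag{16}$$

At most $n/2$ points become inactive, so $|U|-b\ge b$ at every step.

There are $K\ell\le n$ steps. Each involves at most $n+1$ cells, with at most $L$ calls to Lemma 1 per cell. This proves the statement on computation.

### II. The gain in one step

Let $x$ be an independent copy of $X$, and attach to it an unobserved response. The renumbered list consists of $n+1$ i.i.d. pairs, independent of $I$ and of the batches.

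The joint law of $I$ and the batches is unchanged if we draw the batches successively from *all* active points and draw $I$ last. The computations do not otherwise refer to $I$.

Fix a step. Let $\mathcal F$ be generated by all covariates, the earlier batches and their responses, and the auxiliary random numbers used before the present batch is drawn. Then $U$, the cells and the quantities $c_i,t_i,W_i$ are $\mathcal F$-measurable. Given $\mathcal F$:

- $B$ is a uniform subset of $U$ of size $b$, and $I$ is uniform on $U\setminus B$;
- the responses in $U$ are independent of each other and of $(B,I)$, with means $m(X_i)$ and second moments at most one.

Put $r_i=m(X_i)-t_i$, and for each cell define

$$\beta_R=\frac1{|U|}\sum_{i\in R}r_iW_i,\qquad\beta_R'=\frac1{|U|-b}\sum_{i\in R\setminus B}r_iW_i.$$

Both $\hat\beta_R$ and $\beta'_R$ are means of samples of size at least $b$, drawn from $U$ without replacement. Both have conditional expectation $\beta_R$. We have $|W_i|\le1$ and $r_i^2\le E\{(Y_i-t_i)^2|\mathcal F\}\le4$. Hence each has conditional mean squared deviation from $\beta_R$ at most $4|R|/(b|U|)$.

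By the Cauchy–Schwarz inequality over the cells, each of the sums

$$\sum_R|\hat\beta_R-\beta_R|,\qquad\sum_R|\beta_R'-\beta_R|\tag{17}$$

has conditional expectation at most $2\sqrt{Q/b}$.

Let $\hat\alpha_R=\hat\beta_R/|\hat\beta_R|$, or zero if $\hat\beta_R=0$. Averaging $v_Ir_I$ over $I\in U\setminus B$ gives $\sum_R\hat\alpha_R^T\beta_R'$. Moreover,

$$\hat\alpha_R^T\beta_R'\ge|\hat\beta_R|-|\beta_R'-\hat\beta_R|\ge|\beta_R|-2|\hat\beta_R-\beta_R|-|\beta_R'-\beta_R|.$$

With (17) we obtain

$$E(v_Ir_I|\mathcal F)\ge\sum_R|\beta_R|-6\sqrt{Q/b}.\tag{18}$$

The value $t_i$ is constant on a cell, so Theorem 2 applies there. By (8), the triangle inequality and $|W_i|\le1$,

$$\sum_{i\in R}|r_i|\le A\,|U|\,|\beta_R|+(A+1)\sum_{i\in R}|m(X_i)-m_0(X_i)|.$$

Sum over the cells, divide by $|U|$ and take expectations, recalling that $I$ is uniform on $U$ given $\mathcal F$. Together with (16) and (18), this yields

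$$E|r_I|\le A\,E(v_Ir_I)+2A\Delta+720\,\delta.\tag{19}$$

### III. One round

Write $\mu=m(X_I)$, and let $c$ be the anchor of $I$ in the present round. Define a potential $\Psi$ on $G(c)$ by

$$\Psi(c)=0,\qquad\Psi(t^+)-\Psi(t)=t-\mu\quad(t<1).$$

Going upwards from $c$, each increment is at least $c-\mu$. Going downwards from $c$, each increment is at least $\mu-c$. Thus

$$\Psi(t)\ge-M|\mu-c|\quad\text{for all }t\in G(c).\tag{20}$$

For every grid point,

$$\Psi(t^+)-\Psi(t)\le t-\mu,\qquad\Psi(t^-)-\Psi(t)\le\mu-t^-.$$

These are equalities unless the move is omitted, and in that case they follow from $|\mu|\le1$. If the upward probability is $(1+v)/2$, then by (15) the expected change of $\Psi$ is at most

$$\frac{1+v}2(t-\mu)+\frac{1-v}2(\mu-t^-)\le-v(\mu-t)+\lambda\big(|\mu-t|+|\mu-c|+\delta\big).\tag{21}$$

Put $e=E|\mu-c|$. Let $\bar e$ and $\bar g$ be the averages of $E|r_I|$ and $E(v_Ir_I)$ over the $K$ steps of the round. The walk starts at $c$, so summing (21) and using (20) gives

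$$\bar g\le\frac MK\,e+\lambda(\bar e+e+\delta).$$

Insert this into the average of (19). Since $AM/K\le1/8$ and $A\lambda=1/8$,

$$\bar e\le\frac e8+\frac{\bar e+e+\delta}8+2A\Delta+720\,\delta,$$

that is,

$$\bar e\le\frac27\,e+\frac{16}7A\Delta+823\,\delta.$$

By convexity, the average of the $K$ fitted values has expected absolute error at most $\bar e$. Rounding adds at most $\delta$. The error $e'$ of the new anchor therefore satisfies

$$e'\le\frac27\,e+\frac{16}7A\Delta+824\,\delta.\tag{22}$$

### IV. Conclusion

The initial error is at most one. Applying (22) to all $\ell$ rounds gives

$$E\|\hat m-m\|_1\le\Big(\frac27\Big)^{\ell}+\frac{16}5A\Delta+1154\,\delta.$$

Finally, $(2/7)^\ell\le1/(n+1)\le\delta$. Taking the infimum over $m_0$ proves (10), and (11) follows from (6) and (9). ∎

## References

Auer, P., Herbster, M., and Warmuth, M. K. (1996). Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems* **8**.

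Balabdaoui, F., Durot, C., and Jankowski, H. (2019). Least squares estimation in the monotone single index model. *Bernoulli* **25**, 3276–3310.

Blum, A., Frieze, A., Kannan, R., and Vempala, S. (1998). A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica* **22**, 35–52.

Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P., and Zarifis, N. (2023). Near-optimal bounds for learning Gaussian halfspaces with random classification noise. *Advances in Neural Information Processing Systems* **36**.

Diakonikolas, I., Kane, D. M., and Tzamos, C. (2021). Forster decomposition and learning halfspaces with noise. *Advances in Neural Information Processing Systems* **34**.

Diakonikolas, I., Tzamos, C., and Kane, D. M. (2023). A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *Proceedings of STOC 2023*.

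Einbeck, J. (2001). Local fitting with general basis functions. Sonderforschungsbereich 386, Paper 256, University of Munich.

Einbeck, J. (2004). Local fitting with a power basis. *REVSTAT* **2**(2).

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and its Applications.* London: Chapman & Hall.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* **65**, 612–625.

Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* **64**, 76–102.

Globus-Harris, I., Harrison, D., Kearns, M., Roth, A., and Sorrell, J. (2023). Multicalibration as boosting for regression. *Proceedings of ICML 2023*.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* **35**, 2589–2619.

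Hu, L., Tian, K., and Yang, C. (2025). Omnipredicting single-index models with multi-index models. *Proceedings of STOC 2025*.

Kakade, S. M., Kalai, A. T., Kanade, V., and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *Advances in Neural Information Processing Systems* **24**.

Kalai, A. T. (2004). Learning monotonic linear functions. *Proceedings of COLT 2004*.

Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. *Proceedings of COLT 2009*.

Kereta, Ž., Klock, T., and Naumova, V. (2021). Nonlinear generalization of the monotone single index model. *Information and Inference* **10**. arXiv:1902.09024.

Long, P. M. and Servedio, R. A. (2005). Martingale boosting. *Proceedings of COLT 2005*.

Mourtada, J., Vaškevičius, T., and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. *Mathematical Statistics and Learning* **4**, 253–292.

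Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* **48**, 1875–1897.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* New York: Springer.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* **15**, 234–251.

Wang, P., Zarifis, N., Diakonikolas, I., and Diakonikolas, J. (2025). Robustly learning monotone single-index models. *Advances in Neural Information Processing Systems* **38**.

Wu, Y. and Maggioni, M. (2024). Conditional regression for the nonlinear single-variable model. arXiv:2411.09686.
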